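\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Generalization of SGD with Lookahead: A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Lei bounded the excess risk of Lookahead with minibatch SGD for smooth convex losses, without a Lipschitz assumption and with a linear speedup in the batch size. Their proof goes through the second moment of the distance between two runs. We give a shorter proof that needs no such estimate. We couple the run on $n$ examples with a run that also trains on the test example, so that the test gradient is independent of the times at which the two runs draw different examples. The resulting bound has explicit constants and fewer terms. It implies the bound of Li and Lei for every fixed interpolation parameter $\alpha$, and uniformly in $\alpha$ once there are at least $1/\alpha$ outer iterations. An example shows that uniformity fails without a restriction of this kind.
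\end{abstract}

\section{Introduction}
Lookahead~\cite{zhang2019} is a wrapper around a stochastic optimizer. In each of $T$ rounds it lets a set of fast weights take $k$ steps, and then moves the slow weights a fraction $\alpha$ of the way toward them. Zhou et al.~\cite{zhou2021} studied its generalization for Lipschitz losses. Li and Lei~\cite{li2025} removed the Lipschitz assumption. Their central result, Theorem~3 of~\cite{li2025}, is an optimistic excess risk bound for convex problems, from which they deduce a linear speedup in the batch size.

That proof has four stages. It bounds the distance between two runs by a sum with binomial weights. It estimates the second moment of this sum by an expectation-variance decomposition. It converts the estimate into a generalization bound by a lemma of Lei and Ying~\cite{lei2020}. Finally, it adds an optimization error. We show that a different choice of the two runs makes the middle two stages unnecessary. Our contributions are the following.
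\begin{enumerate}
\item We bound the test risk with $n$ examples by a multiple of the training risk with $n+1$ examples. The perturbation enters only through the mean of a Bernoulli variable. Together with a telescoping sum, this proves the excess risk theorem from two textbook inequalities.
\item We cover all step sizes $\eta\le 1/L$ allowed by that theorem, and we correct its dependence on $\alpha$ when $\alpha T$ is small. A counterexample shows that a correction is necessary.
\item As complements, we give short proofs of the convex stability theorem and the strongly convex excess risk theorem of~\cite{li2025}. The main proof uses neither.
\end{enumerate}
Section~\ref{sec:work} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:stab} fix the setting. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. The whole main proof is in Sections~\ref{sec:pf-gen} and~\ref{sec:pf-main}.

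\section{Related Work}\label{sec:work}
\textbf{Stability and Generalization Analysis.}
Hardt et al.~\cite{hardt2016} compared two runs of SGD through the non-expansiveness of gradient steps. Lei and Ying~\cite{lei2020} replaced the Lipschitz constant in that argument by training errors, using the self-bounding property~\cite{srebro2010}. We use both ideas. The expectation-variance decomposition is due to Lei, Sun and Liu~\cite{lei2023}, and a recent analysis of momentum~\cite{lei2026} also works with second moments. Schliserman and Koren~\cite{schliserman2022} use leave-one-out stability, with first moments for Lipschitz losses and second moments otherwise.

Comparing the test risk at sample size $n$ with a training quantity at size $n+1$ is the classical leave-one-out method; see Zhang~\cite{zhang2003} for regularized kernel methods. Couplings of minibatches across the insertion or deletion of an example appear in machine unlearning~\cite{ullah2021}. What we add is the observation that such a coupling removes the need for second-moment stability when the loss is not Lipschitz.

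\medskip\noindent\textbf{Lookahead Optimizer.}
The method was introduced in~\cite{zhang2019}, and the closest analyses are~\cite{zhou2021,li2025}. As they do, we pass from fast to slow weights by convexity of the norm and of its square.

\section{Notations and Preliminaries}\label{sec:prelim}
Let $S=\{z_1,\dots,z_n\}$ be an i.i.d.\ sample. Throughout, the loss $\bw\mapsto f(\bw;z)$ is nonnegative, convex and $L$-smooth on $\mathbb R^d$ for every $z$. The empirical and population risks are
\[
F_S(\bw)=\frac1n\sum_{i=1}^n f(\bw;z_i),\qquad F(\bw)=\E_z[f(\bw;z)].
\]
As in~\cite{li2025}, they have minimizers $\bw_S$ and $\bw^*$. We write $F^*=F(\bw^*)<\infty$ and note that $\E[F_S(\bw_S)]\le\E[F_S(\bw^*)]=F^*$.

The initial point $\bw_0$ is fixed. The convex analysis of~\cite{li2025} treats $\E\|\bw_0-\bw_S\|^2$ as a constant independent of $n$. We keep this constant visible, and let $D^2$ be a bound on it valid for all sample sizes. In our own bounds, $\lesssim$ and $\asymp$ hide only universal constants.

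We use the following standard facts and no other outside results.
\begin{lemma}[\cite{srebro2010,nesterov2004}]\label{lem:basic}
If $g:\mathbb R^d\to[0,\infty)$ is convex and $L$-smooth, then for all $\bv,\bw$,
\begin{align}
\|\nabla g(\bv)\|^2&\le 2Lg(\bv),\label{eq:self}\\
\|\nabla g(\bv)-\nabla g(\bw)\|^2&\le L\langle\nabla g(\bv)-\nabla g(\bw),\bv-\bw\rangle.\label{eq:coco}
\end{align}
\end{lemma}
Expanding the square and using~\eqref{eq:coco} shows that $\bv\mapsto\bv-\eta\nabla g(\bv)$ is non-expansive for $0<\eta\le 2/L$.

\section{Algorithmic Stability}\label{sec:stab}
On-average model stability~\cite{lei2020} compares the runs on $S$ and on $S^{(i)}$, where $S^{(i)}$ has $z_i$ replaced by an independent copy $z_i'$, and both runs draw the same indices. We describe the algorithm and then the comparison that we use instead.

\subsection{Lookahead Optimizer}
Fix $\alpha\in(0,1]$ and a batch size $b$. There are $R=Tk$ steps, indexed by $s=(\tau,t)$ with $0\le\tau<k$ and $1\le t\le T$. We call $t$ the round of $s$. The indices $i_{s,j}$, $1\le j\le b$, are i.i.d.\ uniform on $\{1,\dots,n\}$ and independent of the data. The updates are
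\[
\bv_{0,t}=\bw_{t-1},\qquad
\bv_{\tau+1,t}=\bv_s-\frac{\eta_s}{b}\sum_{j=1}^b\nabla f(\bv_s;z_{i_{s,j}}),\qquad
\bw_t=(1-\alpha)\bw_{t-1}+\alpha\bv_{k,t}.
\]
We take $\eta_s=\eta$ except in Theorem~\ref{thm:stab}, and put $\bar\bv_R=\frac1R\sum_s\bv_s$.

All expected risks below are finite. Indeed, $\|\nabla f(\bv;z)\|\le\sqrt{2Lf(\bw^*;z)}+L\|\bv-\bw^*\|$ makes the iterates square integrable by induction, and $f(\bv;z)\le2f(\bw^*;z)+L\|\bv-\bw^*\|^2$.

\subsection{Add-One Coupling}
\begin{definition}[Add-One Coupling]\label{def:couple}
Let $z_0$ be a fresh example and $\tilde S=\{z_0,z_1,\dots,z_n\}$. Let the coins $\xi_{s,j}$ be i.i.d.\ Bernoulli variables with mean $1/(n+1)$, independent of the data and the indices. Define $\{\tv_s\}$ by the updates above, from the same $\bw_0$, using $z_0$ in place of $z_{i_{s,j}}$ whenever $\xi_{s,j}=1$.
\end{definition}
The modified indices are i.i.d.\ uniform on $\{0,\dots,n\}$, so $\{\tv_s\}$ is an ordinary run of Lookahead on $\tilde S$. The original run $\{\bv_s\}$ does not depend on the coins.

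\section{Generalization Analysis of Lookahead Algorithm}\label{sec:results}
\subsection{Convex Case}
Define
\[
H=k+\alpha(R-k),\qquad \theta=\frac{4L\eta H}{n+1}.
\]
We first compare test and training risks. The proof is in Section~\ref{sec:pf-gen}.

\begin{theorem}[Generalization Bound of Lookahead: Convex Case]\label{thm:gen}
If $\eta\le1/L$, then
\[
\sum_s\E[F(\bv_s)]\le(1+\theta)^2\sum_s\E[F_{\tilde S}(\tv_s)].
\]
\end{theorem}

\begin{remark}[Comparison with existing proofs]
Convexity bounds a difference of losses by a test gradient times the distance between two runs. For the runs on $S$ and $S^{(i)}$, both factors depend on the times at which $i$ is drawn. The proofs in~\cite{lei2020,lei2023,li2025} separate the factors by squaring them, which requires the second moment of the distance. Under Definition~\ref{def:couple} the test gradient does not depend on the coins, so each coin can simply be replaced by its mean.
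\end{remark}

Bounding the training risk now gives the main theorem, proved in Section~\ref{sec:pf-main}.

\begin{theorem}[Excess Risk Bound of Lookahead: Convex Case]\label{thm:main}
If $\eta\le1/L$, then
\begin{equation}\label{eq:main}
\E[F(\bar\bv_R)]\le(1+\theta)^2\Big[\Big(1+\frac{12L\eta}{b}\Big)F^*+\frac{2D^2}{\alpha\eta R}\Big].
\end{equation}
Consequently, for every $\gamma>0$,
\begin{multline}\label{eq:gamma}
\E[F(\bar\bv_R)]-F^*\lesssim\frac{L\eta F^*}{b}+\frac{D^2}{\alpha\eta R}+\frac L\gamma\Big(F^*+\frac{D^2}{\alpha\eta R}\Big)\\
+\Big(1+\frac1{\alpha T}\Big)^2L(L+\gamma)\alpha^2\eta^2\frac{R}{n^2}\Big(RF^*+\frac{D^2}{\alpha\eta}\Big).
\end{multline}
\end{theorem}

\begin{remark}[Comparison with the bound of Li and Lei]
Theorem~3 of~\cite{li2025} bounds the same excess risk by a constant times
\begin{multline}\label{eq:source}
\frac{L\eta F^*}{b}+\frac1{\alpha\eta R}+\frac{F^*+L\eta/b+1/(\alpha\eta R)}{\gamma}\\
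+L(L+\gamma)\alpha^2\eta^2\Big(\frac1{nb}+\frac R{n^2}\Big)\Big(RF^*+\frac{RL\eta}{b}+\frac1{\alpha\eta}\Big).
\end{multline}
Their proof absorbs $D^2$, and the factor $L$ of the third term, into the constant. With the same convention, \eqref{eq:gamma} implies their bound term by term:
\begin{itemize}
\item for all $T$ when $\alpha$ is a fixed constant, as it is in their Corollary~4;
\item with a constant independent of $\alpha$ whenever $\alpha T\ge1$.
\end{itemize}
The term $1/(nb)$ is not needed. Nor is the extra condition $\eta<b/(L(b+1))$ of their optimization lemma.
\end{remark}

The factor $(1+1/(\alpha T))^2$ cannot be deleted. The proof in~\cite{li2025} applies a stability bound for the slow weights to $\bar\bv_R$, but the fast weights are not damped by $\alpha$ within the current round. In Section~\ref{sec:pf-example} we show that this affects the statement itself.

\begin{proposition}[Failure of Uniformity for Small $\alpha T$]\label{prop:example}
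For $T=1$, no constant $C$ depending only on $L$, $D$ and an upper bound on $F^*$ makes $C$ times~\eqref{eq:source} a valid excess risk bound for all $\alpha\in(0,1)$.
\end{proposition}

The parameters of~\cite[Corollary 4]{li2025} give the linear speedup and the fast rate, for any $T$.

\begin{corollary}\label{cor:rates}
\begin{enumerate}
\item If $b\le\sqrt{nF^*}/(2L)$, $\eta=b/\sqrt{nF^*}$ and $R\asymp n/b$, then
$\E[F(\bar\bv_R)]-F^*\lesssim(L+D^2/\alpha)\sqrt{F^*/n}$.
\item If $\eta=1/(2L)$ and $R\asymp n$, then $\E[F(\bar\bv_R)]-F^*\lesssim F^*+LD^2/(\alpha n)$.
\end{enumerate}
\end{corollary}

The stability bounds of~\cite[Theorem 2]{li2025} are no longer needed for the excess risk, but they are of independent interest. Section~\ref{sec:pf-stab} recovers them with the same constants.

\begin{theorem}[Stability Bound of Lookahead: Convex Case]\label{thm:stab}
Let $\eta_s\le1/L$, and let $\bw_T^{(i)}$ be produced from $S^{(i)}$ with the same indices. For all $i$ and $T$,
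\begin{align*}
\E\|\bw_T-\bw_T^{(i)}\|&\le\frac{2\alpha}{n}\sum_s\eta_s\sqrt{2L\,\E[F_S(\bv_s)]},\\
\E\|\bw_T-\bw_T^{(i)}\|^2&\le16\alpha^2L\Big(\frac1{nb}+\frac{Tk}{n^2}\Big)\sum_s\eta_s^2\,\E[F_S(\bv_s)].
\end{align*}
\end{theorem}
The sums include $\tau=0$, as in the proof in~\cite{li2025}. The lower limit $1$ in their statement is a misprint, as the case $k=1$ shows.

\subsection{Strongly Convex Case}
Here the optimization estimate of the main proof suffices, with no coupling. The proof is in Section~\ref{sec:pf-sc}.

\begin{theorem}[Excess Risk Bound of Lookahead: Strongly Convex Case]\label{thm:sc}
Let each $f(\cdot;z)$ also be $\mu$-strongly convex, and put $\kappa=L/\mu$. If $\eta=\frac{b\mu}{2L^2(b+1)}\ge\frac{2\ln2}{k\mu}$, then
\[
\E[F(\bw_T)]-F^*\le\Big(\frac6{b+1}+\frac{2\kappa^2}{n}\Big)\E[F_S(\bw_S)]+L\Big(e^{-\alpha T/2}+\frac{\kappa^2}{n}\Big)\E\|\bw_0-\bw_S\|^2.
\]
\end{theorem}

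\begin{remark}[Comparison with the bound of Li and Lei]
Theorem~6 of~\cite{li2025} also assumes $k=2L/(\alpha\mu)$, which together with the condition on $\eta$ forces $\kappa\le1/\alpha$. Its proof treats $\alpha$ as a constant and takes $T$ of order $\log n$. For $T\ge(2/\alpha)\ln n$ our bound is then $\lesssim\alpha^{-2}\big(\E[F_S(\bw_S)]+\frac Ln\E\|\bw_0-\bw_S\|^2\big)$, which implies theirs under that convention. We neither use nor reprove their intermediate stability bound, Theorem~5 of~\cite{li2025}.
\end{remark}

\section{Proof of Results in Section~\ref{sec:results}}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:pf-gen}
The two loops enter the main proof only through the following observation.

\begin{lemma}[Unrolling]\label{lem:unroll}
Suppose real numbers satisfy $a_{0,t}=a_{t-1}$, $a_{\tau+1,t}\le a_{\tau,t}+e_{\tau,t}$ and $a_t\le(1-\alpha)a_{t-1}+\alpha a_{k,t}$. Then
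\[
a_{\tau,t}\le a_{t-1}+\sum_{l=0}^{\tau-1}e_{l,t},\qquad a_t\le a_0+\alpha\sum_{h=1}^t\sum_{l=0}^{k-1}e_{l,h}.
\]
\end{lemma}
\begin{proof}
Summing within round $t$ gives the first bound. At $\tau=k$ it yields $a_t\le a_{t-1}+\alpha\sum_{l<k}e_{l,t}$, which we sum over rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $p_s=\sqrt{\E[F(\bv_s)]}$ and $q_s=\sqrt{\E[F_{\tilde S}(\tv_s)]}$. The iterate $\bv_s$ is independent of $z_0$. The run on $\tilde S$ treats its $n+1$ examples symmetrically, and $i_{s,j}$ is independent of $(\tilde S,\tv_s)$. Hence
\begin{equation}\label{eq:sym}
\E[f(\bv_s;z_0)]=p_s^2,\qquad \E[f(\tv_s;z_0)]=\E[f(\tv_s;z_{i_{s,j}})]=q_s^2.
\end{equation}

At step $s$ the first run applies a non-expansive map to $\bv_s$. The second applies the same map to $\tv_s$ and adds a vector of norm at most
\[
e_s=\frac\eta b\sum_{j=1}^b\xi_{s,j}C_{s,j},\qquad C_{s,j}=\|\nabla f(\tv_s;z_0)\|+\|\nabla f(\tv_s;z_{i_{s,j}})\|.
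\]
Let $c_{rs}=1$ if steps $r$ and $s$ lie in the same round, and $c_{rs}=\alpha$ otherwise. Every row and column of $(c_{rs})$ sums to $H$. Apply Lemma~\ref{lem:unroll} to the distances between the runs. Since $e_s\ge0$, it gives $\|\bv_r-\tv_r\|\le\sum_sc_{rs}e_s$.

Let $G_r=\|\nabla f(\bv_r;z_0)\|$. It involves no coins, and $C_{s,j}$ involves only coins from steps before $s$. Thus \emph{$\xi_{s,j}$ is independent of $G_rC_{s,j}$ for all $r$ and $s$}. By~\eqref{eq:self} and~\eqref{eq:sym}, we have $\E[G_r^2]\le2Lp_r^2$ and $\E[C_{s,j}^2]\le8Lq_s^2$. Convexity of $f(\cdot;z_0)$, this independence, and the Cauchy--Schwarz inequality give, in turn,
\[
p_r^2-q_r^2\le\E\big[G_r\|\bv_r-\tv_r\|\big]
\le\frac{\eta}{b(n+1)}\sum_{s,j}c_{rs}\,\E[G_rC_{s,j}]
\le\frac{4L\eta}{n+1}\sum_sc_{rs}\,p_rq_s.
\]
Put $P=(\sum_rp_r^2)^{1/2}$ and $Q=(\sum_sq_s^2)^{1/2}$. Cauchy--Schwarz with weights $c_{rs}$ gives $\sum_{r,s}c_{rs}p_rq_s\le HPQ$. Summing over $r$ therefore yields $P^2-Q^2\le\theta PQ$. If $P>Q$, then $P(P-Q)\le P^2-Q^2\le\theta PQ$. So $P\le(1+\theta)Q$ in all cases.
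\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
To bound the training risk we split the stochastic gradient at the minimizer, a standard device~\cite{needell2014}.

\begin{lemma}[Optimization Error of Lookahead]\label{lem:opt}
Let $\eta\le1/L$. For a fixed sample $S$ of any size, with $\E_A$ the expectation over the indices,
\[
\frac1R\sum_s\E_A[F_S(\bv_s)]\le\Big(1+\frac{12L\eta}{b}\Big)F_S(\bw_S)+\frac{2\|\bw_0-\bw_S\|^2}{\alpha\eta R}.
\]
\end{lemma}
\begin{proof}
Let $g=\frac1b\sum_jf(\cdot;z_{i_{s,j}})$ be the batch loss at step $s=(\tau,t)$. Put
\[
a_s=\E_A\|\bv_s-\bw_S\|^2,\qquad a_t=\E_A\|\bw_t-\bw_S\|^2,\qquad I_s=\E_A\langle\nabla F_S(\bv_s),\bv_s-\bw_S\rangle.
\]
By convexity, $I_s\ge\E_A[F_S(\bv_s)]-F_S(\bw_S)\ge0$. Since $\nabla F_S(\bw_S)=0$, the vector $\nabla g(\bw_S)$ is an average of $b$ independent centered vectors. Hence~\eqref{eq:coco} and~\eqref{eq:self} give
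\[
\E_A\|\nabla g(\bv_s)\|^2\le\tfrac32\E_A\|\nabla g(\bv_s)-\nabla g(\bw_S)\|^2+3\E_A\|\nabla g(\bw_S)\|^2\le\tfrac32LI_s+\frac{6L}{b}F_S(\bw_S).
\]
Expanding the square and using $L\eta\le1$, we get
\begin{equation}\label{eq:step}
a_{\tau+1,t}=a_s-2\eta I_s+\eta^2\E_A\|\nabla g(\bv_s)\|^2\le a_s-\frac\eta2I_s+\frac{6L\eta^2}{b}F_S(\bw_S).
\end{equation}
The squared norm is convex, so Lemma~\ref{lem:unroll} applies and gives
\[
0\le a_T\le\|\bw_0-\bw_S\|^2-\frac{\alpha\eta}{2}\sum_sI_s+\frac{6\alpha L\eta^2R}{b}F_S(\bw_S).
\]
Insert the lower bound on $I_s$ and divide by $\alpha\eta R/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be the square bracket in~\eqref{eq:main}. Lemma~\ref{lem:opt}, applied to $\tilde S$ and averaged over the data, gives $\frac1R\sum_s\E[F_{\tilde S}(\tv_s)]\le M$. Jensen's inequality and Theorem~\ref{thm:gen} then give~\eqref{eq:main}. Subtracting $F^*$ and using $L\eta/b\le1$, we obtain
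\begin{equation}\label{eq:excess}
\E[F(\bar\bv_R)]-F^*\le\frac{12L\eta F^*}{b}+\frac{2D^2}{\alpha\eta R}+(2\theta+\theta^2)\Big(13F^*+\frac{2D^2}{\alpha\eta R}\Big).
\end{equation}
This implies~\eqref{eq:gamma}, because $2\theta+\theta^2\le L/\gamma+(L+\gamma)\theta^2/L$ and $H\le\alpha R\,(1+1/(\alpha T))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $H\le R$, we have $\theta\lesssim L/\sqrt{nF^*}\le1/2$ in the first case and $\theta\lesssim1$ in the second. Substitute into~\eqref{eq:excess}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{sec:pf-example}
\begin{proof}
We adapt the unseen-coordinate construction of~\cite{shalev2010}. Let $n\ge2$, $d=2^n$ and $\bw_0=0$. Let $z$ be uniform on $\{0,1\}^d$, and set
\[
f(\bw;z)=\frac12\sum_{l=1}^dz(l)w_l^2+\frac1{2d}\Big(1-\sum_{l=1}^dw_l\Big)^2.
\]
We may take $L=2$, and $F^*\le F(0)=1/(2d)$. Replace the negative entries of $\bw$ by zero, and then rescale to sum $1$ if the sum exceeds $1$. The combined operation increases no loss. So every empirical risk has a minimizer in the unit ball, and we may take $D=1$.

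With probability $(1-1/d)^{d-1}\ge1/e$, exactly one coordinate $l$ vanishes in all $n$ examples. On this event $F_S$ is a strongly convex quadratic that vanishes at the basis vector $\mathbf e_l$, whereas $F(\mathbf e_l)=1/4$.

Take $T=b=1$ and $\eta=1/2$. Then $\bar\bv_R$ does not depend on $\alpha$. On the event above, Lemma~\ref{lem:opt} with $\alpha=1$ gives $\E_A[F_S(\bar\bv_R)]\le4/k$, so $\bar\bv_R\to\mathbf e_l$ in mean square as $k\to\infty$. Therefore
\[
\liminf_{k\to\infty}\E[F(\bar\bv_R)]-F^*\ge\frac1{4e}-2^{-n-1}.
\]
But for $k\ge n$, $\alpha=\sqrt n/k$ and $\gamma=\sqrt n$, each term of~\eqref{eq:source} is $O(1/\sqrt n)$ uniformly in $k$. In particular, the last is $O(\sqrt n\cdot\frac n{k^2}\cdot\frac k{n^2}\cdot k)$. Letting $n$ grow rules out any constant $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{sec:pf-stab}
\begin{proof}
Number the steps $s=1,\dots,R$ in order. Let $\pi_s$ be the fraction of indices at step $s$ that equal $i$. It is independent of the data and the past, with mean $1/n$ and variance at most $1/(nb)$. Put $Y_s=\eta_s\|\nabla f(\bv_s;z_i)-\nabla f(\bv_s^{(i)};z_i')\|$. Symmetry and~\eqref{eq:self} give $\E[Y_s^2]\le8L\eta_s^2\,\E[F_S(\bv_s)]$.

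The gradient step on the shared part of the batch is non-expansive, so step $s$ increases the distance between the runs by at most $\pi_sY_s$. By Lemma~\ref{lem:unroll}, $\|\bw_T-\bw_T^{(i)}\|\le\alpha X_R$, where $X_r=\sum_{s\le r}\pi_sY_s$. Taking expectations proves the first bound.

For the second, put $m=n/b$. Average over $\pi_s$ and use $\frac{(x+y)^2}{m+s}\le\frac{x^2}{m+s-1}+y^2$ to get
\[
\frac{\E[X_s^2]}{m+s}\le\frac{\E[(X_{s-1}+Y_s/n)^2]+m\,\E[Y_s^2]/n^2}{m+s}\le\frac{\E[X_{s-1}^2]}{m+s-1}+\frac{2\E[Y_s^2]}{n^2}.
\]
Telescoping gives $\E[X_R^2]\le2\big(\frac1{nb}+\frac R{n^2}\big)\sum_s\E[Y_s^2]$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}\label{sec:pf-sc}
\begin{proof}
We keep the notation of Lemma~\ref{lem:opt} and put $N=\frac{12L\eta}{\mu b}F_S(\bw_S)=\frac{6F_S(\bw_S)}{L(b+1)}$. Strong convexity gives $I_s\ge\mu a_s$, so~\eqref{eq:step} implies $a_{\tau+1,t}-N\le(1-\eta\mu/2)(a_{\tau,t}-N)$. Hence $a_t-N\le\rho\,(a_{t-1}-N)$, where $\rho=1-\alpha+\alpha(1-\eta\mu/2)^k\in[0,1-\alpha/2]$. It follows that $a_T\le N+e^{-\alpha T/2}a_0$.

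The vector $\nabla F_S(\bw^*)$ is an average of $n$ independent centered vectors. By strong convexity and~\eqref{eq:self},
\[
\E\|\bw_S-\bw^*\|^2\le\mu^{-2}\,\E\|\nabla F_S(\bw^*)\|^2\le\frac{2LF^*}{n\mu^2}.
\]
Smoothness now gives
\[
\E[F(\bw_T)]-F^*\le\frac L2\E\|\bw_T-\bw^*\|^2\le L\,\E[a_T]+\frac{2\kappa^2F^*}{n}.
\]
To finish, insert the bound on $a_T$ and use $F^*\le\E[F_S(\bw_0)]\le\E[F_S(\bw_S)]+\frac L2\E[a_0]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The optimistic excess risk bound for Lookahead, and its linear speedup, follow from one coupling and one telescoping sum. When the test example is inserted by independent coins, the first-moment argument for Lipschitz losses also works for nonnegative smooth losses. The proof relies on convexity and on sampling with replacement. We have not addressed other sampling schemes or nonconvex losses.

\end{document}
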